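# Polynomial Learnability of Local Grammars in a Single Pass

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a short proof of Abe's theorem that the k-local context free languages are polynomially learnable. The learner inspects each candidate grammar once, in any order, and keeps it if it generates no negative example and enough new positive examples for its length. The analysis needs no normal form, no approximation theorem for set cover, and no theorem of learning theory. The only result quoted is that context free parsing takes polynomial time. We show that the same argument gives Abe's extension to mildly context sensitive languages.

## 1 Introduction

Valiant's model of learning [15], as extended to infinite domains by Blumer et al. [4], asks for a hypothesis that is probably nearly correct and is found with feasible amounts of time and data. Abe [2], [1] showed that context free grammars meet this criterion once the number of kinds of rewriting in any one derivation is bounded by a constant k. The distribution of the examples is arbitrary, the learner is not told the size of the target, and the number of examples required does not depend on their lengths.

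Abe's proof puts the target into a normal form, builds candidate grammars from pieces of the positive examples, and looks for a cover of those examples with nearly minimal total size. It finds one by running Johnson's set cover algorithm [11] under a series of weight bounds, and concludes by the theorem of Blumer et al. on Occam algorithms. The combination of greedy covering with Occam's razor is a standard one (see Haussler [10]). The closest later result known to us is that of Miyano, Shinohara and Shinohara [13], on hereditary elementary formal systems and their finite unions. Abe's proof can be shortened by quoting Chvátal's weighted greedy algorithm [6], but it then still rests on a logarithmic approximation theorem and an Occam theorem.

In this paper, we show that no optimization is needed. Given $m$ examples, the learner keeps a candidate $g$ only if it generates no negative example and at least $|g|\sqrt m$ positive examples not yet covered. The candidates kept then have total length at most $\sqrt m$, *whatever the target is*. The number of examples left uncovered is at most $\sqrt m$ times a polynomial in the size of the target. Both quantities are small compared with $m$, and one union bound ends the proof.

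The ingredients have precedents. Splitting a k-local grammar into small subgrammars, and recovering these from substrings of the examples, are Abe's ideas; we prove the version we need directly. A covering pass with a fixed threshold comes from streaming algorithms. Ours is a weighted form of the pass used by Chakrabarti and Wirth [5], who trace the idea to Cormode, Karloff and Wirth [7]; see also Emek and Rosén [9] on weighted partial covers. The union bound is that of Occam's razor [3], with some errors on the sample allowed, as in the use of partial covers by Kearns and Li [12]. Our contribution is the observation that one such pass can replace the whole covering argument in Abe's theorem.

## 2 Polynomial Learnability

Fix a finite terminal alphabet $\Sigma$, and let $\lambda$ be the empty string. Let $L\subseteq\Sigma^*$, and let $P$ be a probability distribution on $\Sigma^*$. An *$m$-sample* consists of strings $x_1,\dots,x_m$ drawn independently from $P$, each labeled positive or negative according to whether it is in $L$. The *error* of a grammar $H$ is $P(L(H)\triangle L)$.

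**Definition 2.1 (Polynomial Learnability)** *A class $\mathcal L$ of languages with a size function is polynomially learnable if there are a polynomial $q$ and an algorithm from samples to grammars, running in time polynomial in the length of its input, with the following property. For all $L\in\mathcal L$, all $P$, all $\epsilon,\delta\in(0,1)$ and all $m\ge q(\epsilon^{-1},\delta^{-1},size(L))$, the output on an $m$-sample has error at most $\epsilon$ with probability at least $1-\delta$.*

This is the criterion of [2]. The algorithm receives the sample and nothing else.

## 3 K-Local Context Free Grammars

We record the derivation of a terminal string as a tree whose nodes are labeled by rules. The rule at the root has the start symbol as its head. A node labeled $p$ has one child for each nonterminal occurrence in the body of $p$. If the occurrence at position $\eta$ is rewritten by the rule $p'$, the corresponding child is labeled $p'$, and the edge to it has *type* $\langle p,p',\eta\rangle$.

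**Definition 3.1** *A context free grammar (CFG) is k-local if none of its derivation trees has more than $k$ types of edge. The class of languages of such grammars is k-local-CFL.*

The size of a grammar is the sum of $1+|\alpha|$ over its rules $A\to\alpha$. The size of a language in k-local-CFL is the least size of a k-local grammar for it.¹

It is convenient to write small grammars as words. Fix $k$, and let

$$\Delta=\{A_0,\dots,A_k,\ [A_0],\dots,[A_k]\},\qquad \Gamma=\Sigma\cup\Delta ,$$

where $[A_i]$ is a single letter, read as "$A_i\to$". A *code* is a word $g$ over $\Gamma$ that begins with $[A_0]$. Cutting $g$ before each bracketed letter gives a list of rules, and $L(g)$ is the language they generate from $A_0$.

**Definition 3.2 (Candidates)** *For $x\in\Sigma^*$, let $C(x)$ be the set of codes $d_1u_1d_2u_2\cdots d_ru_r$ in which $r\le 2k+1$, each $d_i$ is in $\Delta$, and each $u_i$ is a contiguous, possibly empty, substring of $x$.*

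**Example 3.1** *The grammar with rules $S\to aSb$ and $S\to c$ is 2-local. It has the code $[A_0]aA_0b[A_0]c$, which belongs to $C(acb)$.*

The following lemma is our only use of locality.

**Lemma 3.1** *Let $G$ be a k-local CFG of size $n$. There is a set $F$ of codes, of total length at most $n^{k+2}$, such that*

1. *$L(g)\subseteq L(G)$ for every $g\in F$;*
2. *every $x\in L(G)$ is generated by some $g\in F\cap C(x)$.*

**Proof:** Take a derivation tree of some $x\in L(G)$, and let $R$ be the set of rules in it. Every rule of $R$, except possibly the one at the root, is the $p'$ of an edge type $\langle p,p',\eta\rangle$ of the tree. Hence $|R|\le k+1$. Every nonterminal occurrence in a body of $R$ is the $(p,\eta)$ of an edge type, so there are at most $k$ such occurrences in all.

Thus $R$ mentions at most $k+1$ nonterminals. Rename them injectively into $\{A_0,\dots,A_k\}$, the start symbol becoming $A_0$, and write $R$ as a code $g_R$, making all choices depend on $R$ alone. Then $|g_R|\le n$ and $x\in L(g_R)\subseteq L(G)$. The code has at most $2k+1$ letters from $\Delta$. Each run of terminals in it lies within the body of a rule used to derive $x$, and is therefore a substring of $x$. So $g_R\in C(x)$.

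Let $F$ be the set of all codes $g_R$ obtained in this way. Since $G$ has at most $n$ rules, it has at most $n^{k+1}$ nonempty sets of at most $k+1$ rules. This gives the bound on the total length. □

¹ Any measure polynomially related to this one, such as length in bits, gives the same theorem.

## 4 K-Local Context Free Languages Are Learnable in One Pass

**Theorem 4.1 (Abe)** *For every $k$, the class k-local-CFL is polynomially learnable.*

**Proof:** The learner is the following. It works with the indices of examples, so that repeated examples count with multiplicity.

**Algorithm $\mathcal A$:**

```
U := { i : x_i is a positive example }
h := the empty list
For each g in C(x_1) ∪ ... ∪ C(x_m), in any fixed order, do:
    N := { i in U : x_i is in L(g) }
    If g generates no negative example and |N| ≥ |g|·√m then
        append g to h
        U := U − N
End /* For */
Return a grammar for the union of the L(g), g in h
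```

To form the union, rename the nonterminals of the codes in $h$ apart, and add a new start symbol that rewrites to each of their start symbols.

**Time Analysis**

Let $l=m+\sum_i|x_i|$. Each example has at most $l^2$ substrings, so there are $O(l^{4k+3})$ candidates, each of length $O(l)$, and Definition 3.2 tells us how to list them. Each candidate requires $m$ membership tests and the integer comparison $|N|^2\ge|g|^2m$. Whether a given CFG generates a given string can be decided in time polynomial in their combined length [8]. Hence $\mathcal A$ runs in time polynomial in $l$.

**Performance Guarantee**

Let the target $L$ have size $n$. Apply Lemma 3.1 to a smallest k-local grammar for $L$ to obtain $F$, and put $W=n^{k+2}$.

**Step 1.** *The output is short.* Each code $g$ appended to $h$ removes at least $|g|\sqrt m$ indices from $U$, which starts with at most $m$. Therefore

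$$\sum_{g\in h}|g|\le\sqrt m. \tag{1}$$

**Step 2.** *The output misclassifies few examples.* It generates no negative example, so it errs only on the indices in the final $U$. A code $g\in F$ generates no negative example either. So if $g\in F$ is inspected, then whether it is kept or rejected, from then on fewer than $|g|\sqrt m$ indices $i\in U$ have $x_i\in L(g)$. By Lemma 3.1, every positive example is generated by some inspected $g\in F$. Therefore, at the end,

$$|U|\le\sum_{g\in F}|g|\sqrt m\le W\sqrt m. \tag{2}$$

**Step 3.** *The output is probably accurate.* Any list of codes satisfying (1) can be written with a semicolon after each code, and padded with semicolons to length $2\lfloor\sqrt m\rfloor$. So there are at most $e^{c\sqrt m}$ such lists, where $c=2\ln(|\Gamma|+1)$.

Before the sample is drawn, fix one such list whose union has error $\rho>\epsilon$. The number $X$ of examples that it misclassifies is binomial with parameters $m$ and $\rho$. Markov's inequality gives

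$$\Pr[X\le W\sqrt m]\ \le\ 2^{W\sqrt m}\,E[2^{-X}]\ =\ 2^{W\sqrt m}(1-\rho/2)^m\ \le\ e^{W\sqrt m-\epsilon m/2}.$$

By Steps 1 and 2 and a union bound over the lists, the output of $\mathcal A$ has error greater than $\epsilon$ with probability at most $e^{(W+c)\sqrt m-\epsilon m/2}$. Now suppose that

$$m\ \ge\ \frac{16\,(W+c)^2}{\epsilon^2}+\frac4\epsilon\ln\frac1\delta. \tag{3}$$

Then $(W+c)\sqrt m\le\epsilon m/4$, so this probability is at most $e^{-\epsilon m/4}\le\delta$. The right side of (3) is bounded by a polynomial in $\epsilon^{-1}$, $\delta^{-1}$ and $n$.

Q.E.D.

## 5 Extension to Ranked Node Rewriting Grammars

Abe also states the theorem for ranked node rewriting grammars (RNRG's), whose first two ranks give the context free and the tree adjoining languages [2], [1]. The learner and its analysis carry over once the codes are adapted. We begin by making precise the informal description in [2].

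In an RNRG$_j$, each nonterminal has a rank between $0$ and $j$, and the start symbol has rank $0$. A rule $A\to t$ has an ordered tree $t$ as its body. A nonterminal node of $t$ has as many children as its rank. The other internal nodes carry terminal labels, and the other leaves are labeled by a terminal, by $\lambda$, or by the *hole* $\sharp$. The number of holes in $t$ is the rank of $A$. Applying the rule replaces a node labeled $A$ by $t$, and puts the subtrees of that node into the holes from left to right.²

The language of the grammar consists of the yields (leaf strings) of the terminal trees derivable from the start symbol. Its size is the number of rules plus the number of nodes in their bodies. Derivation trees, k-locality and the size of a language are defined as in Section 3. The resulting class of languages is k-local-RNRL$_j$.

**Theorem 5.1 (Abe)** *For all $j$ and $k$, the class k-local-RNRL$_j$ is polynomially learnable.*

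**Proof:**

**Step 1.** *Codes.* We *flatten* each body into a word, recursively. A leaf becomes its label. An internal node whose subtrees flatten to $e_1,\dots,e_s$ becomes $e_1\cdots e_s$ if its label is a terminal, and $B(e_1,\dots,e_s)$ if its label is a nonterminal $B$.

A complete derivation from a nonterminal of rank $r$ produces a tree whose yield has the form $w_0\sharp w_1\cdots\sharp w_r$, with each $w_i\in\Sigma^*$. Call this yield the *value* of the derivation. It can be computed from the flattened body of the first rule: working from the inside out, replace each $B(e_1,\dots,e_s)$ by $v_0e_1v_1\cdots e_sv_s$, where $v_0\sharp\cdots\sharp v_s$ is the value of the subderivation at that occurrence of $B$. (If $s=0$, replace $B$ by $v_0$.) So the language depends only on the flattened rules. These replacements never delete or split a run of terminals, and hence:

(∗) *In a derivation of $x$, every run of terminals in the flattened body of a rule used, or in the value of a subderivation, is a substring of $x$.*

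Add the two parentheses, the comma and $\sharp$ to $\Delta$. A code is now a word beginning with $[A_0]$ that lists the flattened rules of an RNRG$_j$ with start symbol $A_0$. This can be checked in polynomial time: the bodies must be well formed, and each nonterminal must be used with a single rank at most $j$ (rank $0$ for $A_0$), equal to the number of holes in each of its bodies. A code is turned back into an RNRG$_j$ by placing a terminal node above each concatenation. Define $C(x)$ as before, with $2k+1$ replaced by $K=(j+2)(2k+1)$.

**Step 2.** *The lemma.* As in Lemma 3.1, the set $R$ of rules in a derivation of $x$ has at most $k+1$ members, with at most $k$ nonterminal occurrences in their bodies. In the code $g_R$, the head and holes of a rule take at most $j+1$ letters of $\Delta$. A nonterminal occurrence with its punctuation takes at most $j+2$. So $g_R$ has at most $K$ letters from $\Delta$, and $g_R\in C(x)$ by (∗). Flattening adds at most two punctuation marks per child of a nonterminal node, so $|g_R|\le 3n$. Lemma 3.1 therefore holds with total length at most $3n^{k+2}$.

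**Step 3.** *Membership.* To decide whether a candidate $g$ generates a string $y$, we use the usual tabular method (cf. [14]). An *item* is a pair $(A,\,w_0\sharp\cdots\sharp w_r)$ in which $A$ has rank $r$ and each $w_i$ is a substring of $y$. There are $O((|y|+1)^{2j+2})$ items.

Start with an empty table. In each round, evaluate every rule of $g$ under every assignment of matching items in the table to its at most $K$ nonterminal occurrences. Add each resulting pair of head and value that is an item. Stop when a round adds nothing. There are polynomially many rounds, each taking polynomial time. Every value entered is the value of a derivation. Conversely, by (∗) and induction on height, the value of every subderivation of a derivation of $y$ is entered. So $y\in L(g)$ exactly when $(A_0,y)$ is entered.

The proof of Theorem 4.1 now applies with $O(l^{2K+1})$ candidates, the enlarged alphabet $\Gamma$, and $W=3n^{k+2}$. The output is an RNRG$_j$.

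Q.E.D.

² The grammars of [2] start from a finite set of initial trees. We regard these as the bodies of rules for a new start symbol.

## 6 Some Remarks on the Learner

Unlike Abe's learner, $\mathcal A$ may return a grammar that misses some positive examples. Definition 2.1 allows this. If consistency is wanted, add a rule rewriting the start symbol to $x_i$ for each $i$ in the final $U$. This adds only members of the target, so the error cannot increase and the bound (3) still suffices.

The fixed threshold has a price in the degree of the polynomial. The bound (3) is quadratic in $\epsilon^{-1}$, whereas a cover whose size is logarithmic in $m$ gives a nearly linear dependence. Abe's theorems assert only that some polynomial suffices. Nor do they require the output grammar to be k-local itself, and we make no such claim.

## 7 Conclusions

We have proved the polynomial learnability of k-local context free and ranked node rewriting languages with one counting lemma, one pass through the candidates, and one union bound. Locality is used only to show that the target is a union of small grammars, of polynomial total length, and that each of its strings supplies a short list containing one that generates it. The same learner applies to any grammatical formalism that has this property, efficient unions, and a polynomial time membership test for the candidates.
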